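# A SHORT PROOF OF DATTA'S NONASYMPTOTIC $L_1$ BOUNDS FOR KERNEL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We derive the three $L_1$ risk bounds of Datta (1992), for monotone densities and densities of bounded variation, from a single inequality. Its proof truncates the density at its value at the point of estimation and then sums increments along arithmetic progressions. All of Datta's constants are recovered. His restrictions on the kernel and the support in the monotone case disappear, and his bound for the bounded variation class improves when the kernel is symmetric.

*AMS subject classifications.* Primary 62G07; secondary 62C20.

*Key words and phrases.* Kernel estimator, $L_1$ risk, total variation, monotone density, truncation.

## 1. Introduction.

Let $V_B$ denote the set of densities on $[0,1]$ whose total variation on $[0,1]$ is at most $B$. Let $M_{B,\mathbb R+}$ denote the set of nonincreasing densities on $[0,\infty)$ with $f(0)\le B$, and $M_B$ the subset of those vanishing outside $[0,1]$. Every density is extended by zero to the real line. Given i.i.d. observations $X_1,\dots,X_n$ with density $f$, we estimate $f$ by

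$$
\hat f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad h>0 .
$$

Here $K\ge0$ and $\int K=1$. We take $k_1=\int|u|K(u)\,du$ and $k_2=\int K^2(u)\,du$ to be finite, since otherwise the bounds in question are trivial.

Datta (1992, Theorems 1–3) proved the following for all $n$ and $h$. If $f\in M_{B,\mathbb R+}$ and $K$ vanishes on $(0,\infty)$, then

$$
E\int_0^\infty|\hat f_n-f|\le\Big(\frac{k_2}{nh}\Big)^{1/2}\int_0^\infty f^{1/2}+Bk_1h. \tag{1.1}
$$

If $f\in M_B$ and $K$ is symmetric, then

$$
E\int_0^1|\hat f_n-f|\le\Big(\frac{k_2}{nh}\Big)^{1/2}+\frac32Bk_1h. \tag{1.2}
$$

If $f\in V_B$ and $K$ is arbitrary, then

$$
E\int_0^1|\hat f_n-f|\le\Big(\frac{k_2}{nh}\Big)^{1/2}+(2B+1)k_1h. \tag{1.3}
$$

(The expectation sign is understood in his statement of Theorem 3.) The last bound is the principal one. It gives a risk of order $B^{1/3}n^{-1/3}$, which, as Datta notes, matches a minimax lower bound of Devroye (1987) when $B\ge5$.

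Datta's proofs start from a bias lemma for a monotone function and a left-sided kernel. Any other kernel is cut in two, and the second half is handled by a boundary correction for (1.2) and by a mirror image of the lemma for (1.3). Two Jordan decompositions reduce bounded variation to monotonicity. The random part of the error takes two further arguments, one for left-sided kernels and one for compact support.

Another familiar route bounds the bias by the $L_1$ distance between $f$ and its translates. See, for example, Chazottes, Collet and Schmitt (2005, Section 6) and Mynbaev and Martins-Filho (2017). That distance is at most the shift times the total variation, a fact which goes back at least to Hardy and Littlewood (1928). Applied on the whole line, this route gives the coefficients $2B$, $2B$ and $2B+2$ in place of $B$, $\frac32B$ and $2B+1$, and it leaves the two arguments for the random part as they were.

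In this paper one lemma and one change of variable replace all of these steps. The lemma bounds the whole mean error at a point, with no assumption on the shape or support of $f$ or $K$. We have not seen it in the literature, although truncating before taking a variance is an old device, and the weight we use is the acceptance probability of Metropolis et al. (1953). The change of variable is not ours. It is the textbook proof of the translation inequality [see Holden and Risebro (2002, Appendix A)], to which we add only the observation that a shift in one direction never meets the jump at the opposite end of the interval.

Section 2 contains the whole argument. It uses only Tonelli's theorem, the Cauchy–Schwarz inequality and the definition of total variation. In Sections 3 and 4 we read off (1.1)–(1.3).

## 2. Bounds for an individual density.

We begin with the pointwise bound.

**LEMMA 1.** *For every density $f$ on $\mathbb R$ and every $x$,*

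$$
E|\hat f_n(x)-f(x)|\le\Big(\frac{k_2f(x)}{nh}\Big)^{1/2}+\int K(u)\,|f(x-hu)-f(x)|\,du .
$$

**PROOF.** Put $c=f(x)$ and $w(y)=h^{-1}K((x-y)/h)$, so that $\int w=1$ and $\int w^2=k_2/h$. Let $p=\min(1,c/f)$, with $p=1$ where $f=0$, and set

$$
T=\frac1n\sum_{i=1}^n w(X_i)p(X_i).
$$

Since $0\le p\le1$ and $pf=\min(f,c)$,

$$
E|\hat f_n(x)-T|=\int w\,(f-c)^+,\qquad |ET-c|=\int w\,(c-f)^+,
$$

and

$$
(E|T-ET|)^2\le\operatorname{var}T\le\frac1n\int w^2p^2f\le\frac{k_2c}{nh}.
$$

By the triangle inequality, $E|\hat f_n(x)-c|\le(k_2c/(nh))^{1/2}+\int w\,|f-c|$. Substitute $y=x-hu$ in the last integral. $\square$

For an interval $J$, let $\mathrm{TV}(J)$ be the total variation of $f$ on $J$, that is, the supremum of $\sum_j|f(x_{j+1})-f(x_j)|$ over finite increasing sequences in $J$. Write $k_1=\ell+r$, where

$$
\ell=\int_{-\infty}^0|u|K(u)\,du,\qquad r=\int_0^\infty uK(u)\,du .
$$

**THEOREM 1.** *Let $f$ be a density of bounded variation on $\mathbb R$, and let $-\infty\le a<b\le\infty$. Then for all $n$ and $h$,*

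$$
E\int_a^b|\hat f_n-f|\le\Big(\frac{k_2}{nh}\Big)^{1/2}\int_a^bf^{1/2}+h\big(\ell\,\mathrm{TV}\{x\ge a\}+r\,\mathrm{TV}\{x\le b\}\big).
$$

**PROOF.** For $t\ne0$, write $x=s+jt$ with $0\le s<|t|$ and $j$ an integer. This gives

$$
\int_a^b|f(x+t)-f(x)|\,dx=\int_0^{|t|}\sum_{j:\ a<s+jt<b}\big|f(s+(j+1)t)-f(s+jt)\big|\,ds. \tag{2.1}
$$

The summands are increments of $f$ over nonoverlapping intervals. These lie in $\{x\ge a\}$ if $t>0$ and in $\{x\le b\}$ if $t<0$. Hence (2.1) is at most $|t|\,\mathrm{TV}\{x\ge a\}$ or $|t|\,\mathrm{TV}\{x\le b\}$, respectively. Now integrate Lemma 1 over $(a,b)$, interchange the integrals by Tonelli's theorem, and apply this bound with $t=-hu$. $\square$

**REMARK 1.** The usual argument centers $\hat f_n(x)$ at its mean. It then meets the square root of a smoothed version of $f$, which must be controlled by monotonicity, by compact support, or by moment conditions as in Devroye (1987, Theorem 7.4). Each of Datta's two ways of doing this is about as short as Lemma 1, but neither covers the other case. In Lemma 1 the part of $f$ above the level $f(x)$ never enters a variance. It is paid for by the integral that one would use for the bias anyway.

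## 3. Bounds for monotone densities.

A single statement covers both (1.1) and (1.2).

**THEOREM 2.** *For every kernel $K$, every $f\in M_{B,\mathbb R+}$ and all $n$ and $h$,*

$$
E\int_0^\infty|\hat f_n-f|\le\Big(\frac{k_2}{nh}\Big)^{1/2}\int_0^\infty f^{1/2}+(\ell+2r)Bh .
$$

*In particular,* (1.1) *and* (1.2) *hold.*

**PROOF.** We have $\mathrm{TV}\{x\ge0\}=f(0)\le B$ and $\mathrm{TV}(\mathbb R)=2f(0)\le 2B$, so the bound is Theorem 1 with $(a,b)=(0,\infty)$. If $K$ vanishes on $(0,\infty)$, then $\ell+2r=k_1$, which gives (1.1). If $K$ is symmetric, then $\ell+2r=\frac32k_1$. This gives (1.2), because every density on $[0,1]$ satisfies

$$
\int f^{1/2}\le\int_0^1\frac{1+f}2=1. \tag{3.1}
$$

$\square$

To choose the bandwidth, note that for $S,C\in(0,\infty)$, differentiation gives

$$
\min_{h>0}\Big\{S\Big(\frac{k_2}{nh}\Big)^{1/2}+Ck_1h\Big\}=\gamma\Big(\frac{k_1k_2CS^2}{n}\Big)^{1/3},\qquad \gamma=2^{1/3}+2^{-2/3}<2, \tag{3.2}
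$$

with the minimum at $h=\big(k_2S^2/(4nk_1^2C^2)\big)^{1/3}$. Applying this to (1.1) and (1.2), we obtain Datta's optimized bounds.

**COROLLARY 1.** *Let $C=B$ if $K$ vanishes on $(0,\infty)$, and $C=\frac32B$ if $K$ is symmetric. If $f\in M_{B,\mathbb R+}$ and $S=\int f^{1/2}<\infty$, then the above choice of $h$ gives*

$$
E\int_0^\infty|\hat f_n-f|\le\gamma\,(k_1k_2C)^{1/3}S^{2/3}n^{-1/3}.
$$

*Moreover, for all $n$,*

$$
\inf_h\sup_{f\in M_B}E\int_0^1|\hat f_n-f|\le\gamma\,(k_1k_2C)^{1/3}n^{-1/3}.
$$

**PROOF.** Combine Theorem 2 with (3.2). For the second bound use (3.1) and take $S=1$. $\square$

**REMARK 2.** Theorem 2 allows a two-sided kernel together with an unbounded range of integration, a case Datta's variance arguments do not reach. Integrating the standard deviation of $\hat f_n(x)$ cannot prove it. Indeed, let $f$ be uniform on $[0,1]$, let $h=1$, and let

$$
K(u)=\kappa\sum_{|j|\ge2}|j|\,1\{|u-j|\le j^{-4}\},
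$$

where $\kappa$ is a normalizing constant. Both $k_1$ and $k_2$ are finite. For $j\ge2$ and $x\in[j+\frac14,j+\frac34]$,

$$
n\operatorname{var}\hat f_n(x)=\kappa^2(2j^{-2}-4j^{-6})\ge\kappa^2j^{-2}.
$$

Therefore $\int_0^\infty(\operatorname{var}\hat f_n)^{1/2}=\infty$ for every $n$.

## 4. Bounds for densities of bounded variation.

We come to Datta's principal result.

**THEOREM 3.** *For every kernel $K$ and all $n$ and $h$,*

$$
\sup_{f\in V_B}E\int_0^1|\hat f_n-f|\le\Big(\frac{k_2}{nh}\Big)^{1/2}+(2B+1)k_1h .
$$

*Hence, for all $n$,*

$$
\inf_h\sup_{f\in V_B}E\int_0^1|\hat f_n-f|\le\gamma\,(k_1k_2)^{1/3}(2B+1)^{1/3}n^{-1/3},
$$

*where $\gamma<2$ is the constant in* (3.2).

**PROOF.** Let $f\in V_B$. Since $f$ integrates to 1, there is a $z\in[0,1]$ with $f(z)\le1$, and so $f\le B+1$. Thus

$$
\mathrm{TV}\{x\ge0\}\le B+f(1)\le2B+1,\qquad \mathrm{TV}\{x\le1\}\le B+f(0)\le2B+1 .
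$$

Theorem 1 with $(a,b)=(0,1)$ and (3.1) give the first bound. The second follows from (3.2) with $S=1$ and $C=2B+1$. $\square$

**REMARK 3.** With the same $z$, we have $(f(0)-f(z))+(f(1)-f(z))\le B$, so $f(0)+f(1)\le B+2$. The two variations in the proof therefore add up to at most $3B+2$. If $K$ is symmetric, or merely has mean zero, then $\ell=r=k_1/2$, and both bounds of Theorem 3 hold with $\frac32B+1$ in place of $2B+1$.
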